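\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,microtype}
\usepackage{mathtools,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(}\alph*\textnormal{)},leftmargin=6ex}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
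\newcommand{\Dtrain}{\bar{\mathcal{D}}^{\mathrm{train}}}
\newcommand{\Dtest}{\mathcal{D}^{\mathrm{test}}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\SMAE}{\mathsf{SMAE}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\eg}{e_{\mathrm{good}}}
\newcommand{\eb}{e_{\mathrm{bad}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Approximation Resistance of Shift Multiaccuracy \\ under Gaussian Training Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shift multiaccuracy is an error benchmark for domain adaptation, recently introduced by Stavropoulos. It removes the optimum training error $\opt$ from the classical bounds and, since it needs no test labels, it was proposed as an objective for direct minimization. We determine how well it can be minimized efficiently when the training marginal is Gaussian. Suppose that some hypothesis has shift multiaccuracy error at most a constant $\sigma>0$. For intersections and unions of $k\ge2$ halfspaces, and for low-dimensional polynomial threshold functions of degree $q\ge 2$, the threshold for polynomial-time learners is exactly
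\[
\min\{\opt+2\sigma,\ 1/2-\opt\},
\]
under the randomized Exponential Time Hypothesis. A learner that ignores the test data reaches this value. Even for single halfspaces, $\opt-8\,\opt^2$ is out of reach for every $\sigma>0$. The lower bounds allow improper and randomized hypotheses.

We also show that efficient testable learners with distribution shift cannot be made to accept every instance on which the benchmark is small. For the underlying problem, tolerant Gaussian identity testing against halfspaces, we establish a sharp computational threshold at distance $0.5409\ldots$. All the lower bounds come from one reduction, which turns the best separable state problem into the problem of certifying that every projection of a distribution is nearly Gaussian.
\end{abstract}

\section{Introduction}

In unsupervised domain adaptation, a learner sees labeled samples from a training distribution $\Dtrain$ and unlabeled samples from a test marginal $\Dtest$, and must predict the test labels. The classical guarantees for a concept class $\F$ have three terms \cite{BBC10,MMR09}: the optimum training error $\opt$, a discrepancy between the marginals, and the least sum $\lambda$ of the training and test errors of a concept. Recently, \cite{Sta26} showed that training a multiaccurate predictor \cite{TTV09,HKRR18} removes the first term, when the discrepancy is measured relative to that predictor. The analysis rests on a new benchmark, whose computational limits are the subject of this work.

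\paragraph{Shift Multiaccuracy}
Write $\err(f)=\Pr_{\Dtrain}[y\neq f(\x)]$, so that $\opt=\inf_{f\in\F}\err(f)$.

\begin{definition}[\cite{Sta26}]
The shift multiaccuracy error of a randomized hypothesis $h$ is
\[
\SMAE(\F,h)=\sup_{f\in\F}\Bigl(\Pr_{h,\Dtest}[h(\x)\neq f(\x)]-\err(f)\Bigr).
\]
\end{definition}

This is the largest amount by which the test error of $h$ can exceed $\lambda$, over all labelings of $\Dtest$ \cite[Proposition A.1]{Sta26}. It depends only on what the learner can sample, and \cite{Sta26} points out that one can therefore minimize it directly. That observation concerns information and leaves the running time open.

We study the running time in a favorable setting. The training marginal is the standard Gaussian, the accuracy is a constant, and $\F$ is one of the classes in Table 1 of \cite{Sta26}. Here agnostic learning and multiaccuracy take polynomial time.

\begin{definition}
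A pair $(\Dtrain,\Dtest)$ is a $(\rho,\sigma)$-instance for $\F$ if the training marginal is the standard Gaussian, $\opt=\rho$, and some hypothesis $h^\star$ has $\SMAE(\F,h^\star)\le\sigma$.
\end{definition}

Two strategies need no test data. A fair coin has shift multiaccuracy error $1/2-\rho$. The best concept on the training distribution has error at most $\rho+2\sigma$, by the triangle inequality, but this bound contains the term $\opt$ that the benchmark was designed to remove. This raises our first question: \emph{can an efficient learner use the test samples to improve on these two strategies?}

For every class in that table other than halfspaces, the answer is no, for all $\rho$ and all $\sigma>0$. Under the randomized Exponential Time Hypothesis, no polynomial-time learner improves by any constant on
\begin{equation}\label{eq:frontier}
\Psi(\rho,\sigma):=\min\{\rho+2\sigma,\ 1/2-\rho\}
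\end{equation}
(Theorem~\ref{thm:main}). For example, at $\opt=1/4$ one cannot guarantee error $0.249$, even when a hypothesis with error $0.001$ exists. For halfspaces we rule out $\rho-8\rho^2$. Thus, for efficient learners that compete with the minimum of the benchmark, the term $\opt$ returns with leading constant one.

\paragraph{Agnostic TDS Learning}
In testable learning with distribution shift (TDS), the learner is allowed to reject \cite{KSV24}. The version in \cite{Sta26} requires $\SMAE(\F,h)\le\epsilon$ upon acceptance, and requires acceptance when the two marginals are equal. In our setting this takes polynomial time for every fixed $\epsilon$ \cite[Theorem 3.9]{Sta26}. For earlier benchmarks, acceptance has been extended to test marginals that are close in total variation \cite{GSSV24}, or that are concentrated and anti-concentrated \cite{CKK24}. The new benchmark comes with its own notion of a harmless shift, which leads to our second question: \emph{can an efficient TDS learner accept whenever some hypothesis has very small shift multiaccuracy error?}

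The answer is again no (Corollary~\ref{cor:tds}). Following \cite{Sta26}, we pass to identity testing against $\F$ \cite{BDF26}, and we locate the threshold for its tolerant version. Consider distributions that give every halfspace nearly its Gaussian mass. In polynomial time, they can be told apart from distributions that are off by $0.541$ on some halfspace, but not from those that are off by $0.540$ (Theorem~\ref{thm:testing}).

\paragraph{Gaussian Projections and Separable States}
The statistical query lower bounds of \cite{Sta26} are polynomial in the dimension at fixed accuracy, and the hardness of discrepancy testing in \cite[Section 7]{CKK24} concerns worst-case pairs of distributions. We need a superpolynomial bound at fixed accuracy, with one distribution equal to the Gaussian. To our knowledge, no such bound was known for either question.

We start from the hardness of optimizing over product states \cite{ABD09,HM13}. The closest uses of related ideas are the hardness of the $2\to4$ norm \cite{BBH12} and the hardness of certifying bounded moments and resilience under small-set expansion assumptions \cite{HL19}. Those works bound moments or tails of the projections, whereas we must control their entire laws. We use the fact that a Gaussian polynomial is nearly normal when its coefficient tensors are far from product tensors \cite{NuP05,NoP09,DS14}. This lets us encode a formula as a distribution that looks Gaussian in all directions if the formula is unsatisfiable, and has a prescribed non-Gaussian projection otherwise. On a mixture of such distributions, a good hypothesis must treat the two kinds differently. An argument from the theory of selective and approximable sets \cite{Sel79,BKS95,Ogi95} turns this into an algorithm for satisfiability.

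\section{Preliminaries}

\paragraph{Notation}
We write $\Gauss_d$ for the standard Gaussian on $\R^d$ and $\Phi$ for the distribution function of $\Gauss_1$. Throughout, $\F$ is one of three classes of $\{\pm1\}$-valued functions, with $k$ and $q$ fixed:
\begin{itemize}
\item the class $\HS$ of halfspaces;
\item intersections and unions of $k\ge2$ halfspaces;
\item polynomial threshold functions (PTFs) of degree at most $q$ of a $k$-dimensional projection of $\x$, where $q\ge2$.
\end{itemize}
We include constants and negations in each class. All three contain $\HS$, and the last two contain the slabs $\{|\bv\cdot\x|\le\tau\}$. We set
\[
\dist_\F(P,Q)=\sup_{f\in\F}\bigl|\Pr_P[f(\x)=1]-\Pr_Q[f(\x)=1]\bigr|.
\]
In particular, $\dist_\HS$ is the largest Kolmogorov distance between corresponding one-dimensional projections. The following form of the Cram\'er--Wold theorem is proved in Appendix~\ref{app:classes}.

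\begin{lemma}\label{lem:cw}
For each $\eta>0$ there is $\eta'>0$, independent of $d$, such that $\dist_\HS(Q,\Gauss_d)\le\eta'$ implies $\dist_\F(Q,\Gauss_d)\le\eta$.
\end{lemma}

\paragraph{Fast Algorithms}
We call a randomized algorithm \emph{fast} if it runs in time $d^{O((\log d)^{1-c})}$ for some constant $c\in(0,1]$, and any hypothesis it outputs can be evaluated within the same bound. This includes polynomial time. Algorithms must succeed with probability $2/3$, and they read real inputs bit by bit.

\begin{assumption}[Randomized Exponential Time Hypothesis, cf.\ \cite{IPZ01}]\label{ass:eth}
No bounded-error randomized algorithm decides satisfiability of $3$-CNF formulas with $n$ clauses in time $2^{o(n)}$.
\end{assumption}

In dimension $d=2^{\tilde O(\sqrt n)}$, a fast algorithm takes time $2^{o(n)}$.

\paragraph{Best Separable State}
For a symmetric matrix $M$ acting on $\R^m\otimes\R^m$, let $\sep(M)$ be the maximum of $\langle\ba\otimes\bb,M(\ba\otimes\bb)\rangle$ over unit vectors $\ba,\bb\in\R^m$.

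\begin{theorem}[\cite{ABD09,HM13}]\label{thm:bss}
Fix $\xi>0$. Given a $3$-CNF formula with at most $n$ clauses, one can compute in time $2^{\tilde O(\sqrt n)}$ a matrix $0\preceq M\preceq I$ on $\R^m\otimes\R^m$, where $m=m(n)=2^{\tilde O(\sqrt n)}$, such that $\sep(M)\ge1-\xi$ if the formula is satisfiable and $\sep(M)\le\xi$ otherwise.\footnote{Take the accepting operator of the protocol of \cite{ABD09}, reduced to two provers and amplified by Lemmas 6 and 7 of \cite{HM13} (arXiv numbering). Then $M$ is its real part. This preserves the quadratic form on real vectors, and the honest proofs are real, being tensor powers of a normalized sign vector.}
\end{theorem}

\section{Our Results}

All of our lower bounds use the following construction, which we prove in Appendix~\ref{app:construction}.

\begin{theorem}[Hiding a projection]\label{thm:hide}
Fix $\eta\in(0,1)$, a power of two $N$, and a distribution $\mu$ on $\R$ with mean zero and variance at most one. Given $3$-CNF formulas $\varphi_0,\dots,\varphi_{N-1}$ with $O(n)$ clauses each, one can construct in time $2^{\tilde O(\sqrt n)}$ efficient samplers for distributions $Q_0,\dots,Q_{N-1}$ on $\R^d$, where $d=2^{\tilde O(\sqrt n)}$, with the following properties.
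\begin{enumerate}
\item The supports of the $Q_j$ are pairwise disjoint.
\item If $\varphi_j$ is unsatisfiable, then $\dist_\F(Q_j,\Gauss_d)\le\eta$.
\item There is a single unit vector $\bv$ such that, for every satisfiable $\varphi_j$, one can couple $\x\sim Q_j$ and $Z\sim\mu$ so that $\Pr[|\bv\cdot\x-Z|>\eta]\le\eta$.
\end{enumerate}
\end{theorem}

Here an efficient sampler produces the first $T$ bits of every coordinate in time $\poly(d,T)$, up to total variation error $2^{-T}$. This error is negligible in all of our reductions.

\subsection{Domain Adaptation}

Our main result compares efficient learners with the value $\Psi$ from \eqref{eq:frontier}.

\begin{theorem}\label{thm:main}
Fix $\rho\in[0,1/2]$, $\sigma>0$ and $\gamma>0$, and consider $(\rho,\sigma)$-instances for $\F$.
\begin{enumerate}
\item A polynomial-time learner that draws no test samples achieves $\SMAE(\F,h)\le\Psi(\rho,\sigma)+\gamma$.
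\item If $\F\neq\HS$, then no fast learner achieves $\SMAE(\F,h)\le\Psi(\rho,\sigma)-\gamma$.
\item If $\F=\HS$ and $0<\rho<1/8$, then no fast learner achieves $\SMAE(\F,h)\le\rho-8\rho^2$.
\end{enumerate}
Parts (b) and (c) use Assumption~\ref{ass:eth}. They hold even if the training labels are independent of $\x$ and the learner is given a sampler for $\Dtest$.
\end{theorem}

\paragraph{Upper Bound}
We need a proper agnostic learner. Such learners are known for halfspaces \cite{DKK21} and functions of halfspaces \cite{TV26}. Their dimension reduction covers all three classes, as we verify in Appendix~\ref{app:classes}.

\begin{proposition}[cf.\ \cite{DKK21,TV26}]\label{prop:proper}
For fixed $\gamma>0$ and Gaussian training marginal, one can find $\hat f\in\F$ with $\err(\hat f)\le\opt+\gamma$ in time $\poly(d)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\SMAE(\F,h^\star)\le\sigma$. For every $f\in\F$, under $\Dtest$,
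\begin{equation}\label{eq:triangle}
\Pr[\hat f\neq f]\le\Pr[h^\star\neq\hat f]+\Pr[h^\star\neq f]\le\err(\hat f)+\err(f)+2\sigma.
\end{equation}
Hence $\SMAE(\F,\hat f)\le\rho+2\sigma+\gamma$. Output $\hat f$ if $\rho+2\sigma\le1/2-\rho$, and a fair coin otherwise.
\end{proof}

\paragraph{Lower Bounds}
A learner does not report the value of the benchmark, so hardness of evaluating it is not enough. We must extract information from the hypothesis. The next lemma shows that a small amount suffices. It adapts the pruning argument of \cite{BKS95,Ogi95} to randomized, weighted advice.

\begin{lemma}\label{lem:select}
Fix integers $1\le r\le N/2$ and $\alpha\in\{1/2,\,2r/N\}$. Suppose that a randomized procedure takes $3$-CNF formulas $\varphi_0,\dots,\varphi_{N-1}$ with $O(n)$ clauses, runs in time $2^{o(n)}$, and outputs weights $w_j\ge0$. Suppose also that, whenever exactly $r$ formulas are satisfiable, with probability at least $3/5$,
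\begin{equation}\label{eq:select}
\sum_{j:\ \varphi_j\text{ satisfiable}}w_j>\alpha\sum_j w_j.
\end{equation}
Then Assumption~\ref{ass:eth} is false.
\end{lemma}

\begin{proof}
Let $\varphi$ have $n$ clauses. Call a prefix of an assignment \emph{live} if it extends to a satisfying assignment. We maintain a list of prefixes of equal length, starting from the empty prefix, that contains a live one if $\varphi$ is satisfiable. In each round we extend every prefix by one bit in both ways, and then delete prefixes until fewer than $N$ remain. At the end we check the remaining assignments. There are $O(n)$ deletions in total.

To make a deletion, take $N$ prefixes $\pi_0,\dots,\pi_{N-1}$ from the list, and let $I_i=\{i,\dots,i+r-1\}\subseteq\mathbb Z_N$. Construct $\varphi_j$, with $O(n)$ clauses, that is satisfiable exactly when some $\pi_i$ with $j\in I_i$ is live. Run the procedure $O(\log n)$ times. Say that a run \emph{supports} $i$ if $\sum_{j\in I_i}w_j>\alpha\sum_jw_j$.

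Each run supports at most $N/2$ indices. For $\alpha=1/2$, this holds because $I_i$ and $I_{i+r}$ are disjoint, so $i$ and $i+r$ are never both supported. For $\alpha=2r/N$, it follows from $\sum_i\sum_{j\in I_i}w_j=r\sum_jw_j$. Some index is therefore supported in at most half of the runs, and we delete its prefix.

This can only do harm if exactly one of the $N$ prefixes, say $\pi_i$, is live. In that case the satisfiable formulas are exactly those indexed by $I_i$, so each run supports $i$ with probability at least $3/5$. By Hoeffding's inequality, $\pi_i$ is deleted with probability at most $1/n^2$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We will choose $\eta>0$ and $\theta=r/N\in(0,1/2]$, with $N$ a power of two. Given $N$ formulas, apply Theorem~\ref{thm:hide} with $\mu$ the point mass at zero, and set
\[
\Dtest=\frac1N\sum_jQ_j.
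\]
For training, draw $\x\sim\Gauss_d$ and, independently, let $y=-1$ with probability $\rho$. Then $\opt=\rho$, attained by the constant $+1$. Run the learner to obtain $h$. Let $w_j\ge0$ be an empirical estimate of
\[
e_j:=\Pr_{h,Q_j}[h(\x)=-1],
\]
such that all estimates are within $\eta$ with probability $0.99$. We enforce the time bound on all inputs, and output zero weights if it is exceeded. The procedure takes time $2^{o(n)}$.

Suppose that exactly $r$ formulas are satisfiable. By Lemma~\ref{lem:select}, it suffices to show that we have built a $(\rho,\sigma)$-instance, and that \eqref{eq:select} holds when the learner and the estimates succeed. Call $j$ \emph{bad} if $\varphi_j$ is satisfiable and \emph{good} otherwise, and put
\[
\eb=\frac1N\sum_{j\text{ bad}}e_j,\qquad \eg=\frac1N\sum_{j\text{ good}}e_j.
\]

\emph{A good hypothesis exists.} The supports are disjoint, so we may let $h^\star$ be a fair coin on the bad supports and a coin of mean $a=\min\{1,(1-2\rho)/(1-\theta)\}$ on the good ones. Using $\Pr[h\ne f]=(1-\E[hf])/2$ and Theorem~\ref{thm:hide}(b),
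\begin{align}
\SMAE(\F,h^\star)&=\frac12\sup_{f\in\F}\Bigl((1-2\rho)\E_{\Gauss_d}[f]-\frac aN\sum_{j\text{ good}}\E_{Q_j}[f]\Bigr)\notag\\
&\le\frac{|1-2\rho-a(1-\theta)|}2+\eta=\max\{\theta/2-\rho,0\}+\eta.\label{eq:hstar}
\end{align}

\emph{A slab detects the bad indices.} Let $S=\{\x:|\bv\cdot\x|\le\eta\}$, with $\bv$ from Theorem~\ref{thm:hide}(c). Since $S$ is the difference of two nested halfspaces,
\begin{equation}\label{eq:slab}
\Gauss_d(S)\le\eta,\qquad Q_j(S)\le3\eta\ \text{ for good }j,\qquad Q_j(S)\ge1-\eta\ \text{ for bad }j.
\end{equation}

\emph{Part (b).} Let $\theta_0=\min\{1/2,\,2(\rho+\sigma)\}$, so that $\Psi(\rho,\sigma)=\theta_0-\rho$. Choose a positive dyadic $\theta\in(\theta_0-\gamma/2,\theta_0)$. Then $\max\{\theta/2-\rho,0\}<\sigma$, and we choose $\eta<\gamma/10$ so that \eqref{eq:hstar} is at most $\sigma$.

Let $f\in\F$ equal $-1$ exactly on $S$. By \eqref{eq:slab}, $\err(f)\le\rho+\eta$. The disagreement of $h$ and $f$ under $Q_j$ is at least $e_j-3\eta$ for good $j$, and at least $1-e_j-\eta$ for bad $j$. Therefore
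\[
\SMAE(\F,h)\ge\Pr_{h,\Dtest}[h\neq f]-\err(f)\ge\theta-\rho+\eg-\eb-4\eta.
\]
If the left side is at most $\theta_0-\rho-\gamma$, then $\eb-\eg>\gamma/2-4\eta>\eta$. Replacing each $e_j$ by $w_j$ changes this difference by at most $\eta$. Thus \eqref{eq:select} holds with $\alpha=1/2$.

\emph{Part (c).} Choose $\eta\le\min\{\sigma/2,1/4\}$ so small that
\begin{equation}\label{eq:eta}
8\rho^2-3\eta>2(2\rho+\eta)(2\rho-8\rho^2+\eta).
\end{equation}
This is possible because the inequality is strict at $\eta=0$. Choose a dyadic $\theta\in[2\rho,2\rho+\eta]$. Then \eqref{eq:hstar} is at most $\sigma$.

Let $f_+$ and $f_-$ be the halfspaces that equal $-1$ when $\bv\cdot\x\le\eta$ and when $\bv\cdot\x\ge-\eta$, respectively. Both equal $-1$ on $S$, and they take opposite values outside $S$. By \eqref{eq:slab}, their average training error is at most $(1+\eta)/2$. Their average disagreement with $h$ under $Q_j$ is at least $(1-3\eta)/2$ for good $j$, and at least $1-e_j-\eta$ for bad $j$. These two concepts, and then the constant $+1$, give
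\[
\SMAE(\HS,h)\ge\theta/2-\eb-2\eta,\qquad\SMAE(\HS,h)\ge\eg+\eb-\rho.
\]
If $\SMAE(\HS,h)\le\rho-8\rho^2$, it follows that
\[
\frac1N\sum_{j\text{ bad}}w_j\ge8\rho^2-3\eta,\qquad\frac1N\sum_jw_j\le2\rho-8\rho^2+\eta.
\]
By \eqref{eq:eta}, inequality \eqref{eq:select} holds with $\alpha=2\theta=2r/N$.
\end{proof}

\begin{remark}
The proof of (b) uses one concept $f$, which does not depend on $h$. If $f$ labels the test points, then $\lambda\le\err(f)$. Hence no fast learner guarantees even the ordinary test error $\lambda+\Psi(\rho,\sigma)-\gamma$ for a labeling fixed in advance, although $h^\star$ has test error at most $\lambda+\sigma$ for every labeling.
\end{remark}

\subsection{Agnostic TDS Learning}

We begin with identity testing, and then return to TDS learning.

\begin{definition}[Tolerant identity testing, cf.\ \cite{BDF26}]
An $(\eta,\Delta)$-tester for $\F$ receives samples from a distribution $Q$ on $\R^d$ and satisfies the following with probability at least $2/3$.
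\begin{enumerate}
\item (soundness) It rejects if $\dist_\F(Q,\Gauss_d)\ge\Delta$.
\item (completeness) It accepts if $\dist_\F(Q,\Gauss_d)\le\eta$.
\end{enumerate}
\end{definition}

For $\eta=0$, every constant $\Delta>0$ is achievable in polynomial time \cite{BDF26,Sta26}. For constant $\eta>0$, the answer is governed by the largest gap between Cantelli's inequality and the Gaussian tail, a constant familiar from the Berry--Esseen literature:
\[
\kappa:=\max_{\tau\ge0}\Bigl(\frac1{1+\tau^2}-\Phi(-\tau)\Bigr)=0.5409\ldots,\qquad\text{attained at }\tau\approx0.213.
\]

\begin{theorem}\label{thm:testing}
Let $\gamma\in(0,1/2)$.
\begin{enumerate}
\item There is a $(\gamma^3/864,\ \kappa+\gamma)$-tester for $\HS$ that runs in time $\poly(d,1/\gamma)$.
\item Under Assumption~\ref{ass:eth}, for all constants $\gamma$ and $\eta>0$, there is no fast $(\eta,\kappa-\gamma)$-tester for $\HS$, and no fast $(\eta,1-\gamma)$-tester for $\F\neq\HS$.
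\end{enumerate}
\end{theorem}

The tester bounds a truncated second moment by semidefinite programming, as is common in robust mean estimation (e.g., \cite{Hop20}). Its completeness uses the Gaussian averaging argument from Nikishin--Maurey factorization \cite{Mau74}.

\begin{proof}
\emph{Part (a).} Let $L=6/\gamma$ and $\eta=1/(4L^3)=\gamma^3/864$. Draw $O(d/\eta^2)$ samples. By the VC inequality, their empirical distribution $\hat Q$ has $\dist_\HS(\hat Q,Q)\le\eta$ with probability $2/3$, and we assume this event. Write $\tilde\x=(1,\x)$, and compute
\[
V=\max_{\Sigma\succeq0,\ \tr\Sigma=1}\ \E_{\hat Q}\bigl[\min\{\tilde\x^\top\Sigma\tilde\x,\ L\}\bigr]
\]
to within $1/L$. This is a semidefinite program. Accept if the computed value is at most $1+4/L$.

For completeness, suppose that $\dist_\HS(Q,\Gauss_d)\le\eta$. For $\ba\in\R^{d+1}$ and $s\ge0$, the event $(\ba\cdot\tilde\x)^2>s$ is a disjoint union of two halfspaces, so its masses under $\hat Q$ and $\Gauss_d$ differ by at most $4\eta$. Integrating over $s\in[0,L^2]$ gives
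\[
\E_{\hat Q}\bigl[\min\{(\ba\cdot\tilde\x)^2,L^2\}\bigr]\le\|\ba\|^2+1/L.
\]
Average this over $\ba\sim\Gauss(0,\Sigma)$. The right side becomes $1+1/L$. The left side becomes $\E_{\hat Q}[\chi(\tilde\x^\top\Sigma\tilde\x)]$, where $\chi(s)=\E_{g\sim\Gauss_1}[\min\{sg^2,L^2\}]$. Since $\min\{u,L^2\}\ge u-u^2/(4L^2)$, we have $\chi(s)\ge s-3s^2/(4L^2)$. As $\chi$ is nondecreasing, $\chi(s)\ge(1-1/L)\min\{s,L\}$ for all $s\ge 0$. Hence $V\le(L+1)/(L-1)\le1+3/L$, and the tester accepts.

For soundness, suppose that the tester accepts, so that $V\le1+5/L$. Fix a unit vector $\bv$ and $\tau\ge0$. Take $\Sigma=\ba\ba^\top$ with $\ba=(1,\tau\bv)/\sqrt{1+\tau^2}$. If $\bv\cdot\x\ge\tau$, then $\tilde\x^\top\Sigma\tilde\x\ge1+\tau^2$. Markov's inequality gives
\[
\Pr_{\hat Q}[\bv\cdot\x\ge\tau]\le\frac{1+5/L}{\min\{1+\tau^2,L\}}\le\frac1{1+\tau^2}+\frac5L\le\Phi(-\tau)+\kappa+\frac5L.
\]
For $\tau<0$ the final bound is trivial, because $\Phi(-\tau)+\kappa>1$. The bound also covers open halfspaces, and taking complements gives the other direction. Thus $\dist_\HS(Q,\Gauss_d)\le\kappa+5/L+\eta<\kappa+\gamma$.

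\emph{Part (b).} We may assume $\eta\le\gamma/2$. Apply Theorem~\ref{thm:hide} with $N=1$. An unsatisfiable formula gives $\dist_\F(Q_0,\Gauss_d)\le\eta$.

For $\HS$, let $\tau$ attain $\kappa$, and let $\mu$ put mass $1/(1+\tau^2)$ at $\tau$ and the rest at $-1/\tau$. It has mean zero and variance one. For a satisfiable formula, the halfspace $\{\bv\cdot\x\ge\tau-\eta\}$ has mass at least $1/(1+\tau^2)-\eta$ under $Q_0$, and at most $\Phi(-\tau)+\eta$ under $\Gauss_d$. So the distance is at least $\kappa-\gamma$.

For $\F\neq\HS$, let $\mu$ be the point mass at zero. For a satisfiable formula, the slab in \eqref{eq:slab} shows that the distance is at least $1-\gamma$. In both cases a fast tester decides satisfiability in time $2^{o(n)}$.
\end{proof}

\begin{corollary}\label{cor:tds}
Fix $\sigma>0$. Fix $\epsilon<\kappa/2$ if $\F=\HS$, and $\epsilon<1/2$ otherwise. Under Assumption~\ref{ass:eth}, no fast learner with Gaussian training marginal satisfies both of the following, even when all training labels equal $+1$.
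\begin{enumerate}
\item (soundness) If it accepts, then its output has $\SMAE(\F,h)\le\epsilon$.
\item (completeness) If some hypothesis has $\SMAE(\F,h^\star)\le\sigma$, then it accepts.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the reduction of \cite[Theorem 3.18]{Sta26}. With these labels, the constant $+1$ has training error zero and shift multiaccuracy error $\dist_\F(\Dtest,\Gauss_d)$. So the learner accepts when this distance is at most $\sigma$. If some $h$ has $\SMAE(\F,h)\le\epsilon$, then \eqref{eq:triangle}, applied to $h$ and $\hat f\equiv1$, bounds the distance by $2\epsilon$. The learner is therefore a $(\sigma,\Delta)$-tester for every $\Delta>2\epsilon$, contradicting Theorem~\ref{thm:testing}(b).
\end{proof}

For $\F\neq\HS$ the range of $\epsilon$ is the largest possible, since a fair coin always achieves $1/2$. Table~\ref{table} collects the thresholds from Theorems~\ref{thm:main} and~\ref{thm:testing}.

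\begin{table}[h]
\centering\small
\begin{tabular}{ccc}
\toprule
\textbf{Concept Class}&\textbf{Minimizing $\SMAE$}&\textbf{Tolerant Testing}\\\midrule
Halfspaces&between $\rho-8\rho^2$ and $\Psi(\rho,\sigma)$&$0.5409\ldots$\\\midrule
Intersections \& Unions of $k\ge2$ Halfspaces&$\Psi(\rho,\sigma)$&$1$\\\midrule
Degree-$q$ PTFs in $k$ Dimensions, $q\ge2$&$\Psi(\rho,\sigma)$&$1$\\\bottomrule
\end{tabular}
\caption{Polynomial-time thresholds under Assumption~\ref{ass:eth}. The middle column refers to $(\rho,\sigma)$-instances. The last is the infimum of $\Delta$ over $(\eta,\Delta)$-testers with constant $\eta>0$.}
\label{table}
\end{table}

\begin{remark}
Two questions remain open. For halfspaces, we determine the minimization threshold only to first order in $\rho$, as $\sigma\to0$. Also, our running time lower bounds are quasi-polynomial. This comes entirely from Theorem~\ref{thm:bss}, since the rest of the reduction has polynomial overhead.
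\end{remark}

\section*{Statement of AI Usage}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Proof of Theorem~\ref{thm:hide}}\label{app:construction}

\paragraph{Hermite tensors}
Let $W$ be a Euclidean space, $\z$ a standard Gaussian in $W$, and $\Sym^p(W)\subseteq W^{\otimes p}$ the space of symmetric tensors. Let $\He_p$ be the Hermite polynomial of degree $p$, normalized in $L^2(\Gauss_1)$. The Hermite tensor $H_p(\z)\in\Sym^p(W)$ satisfies
\[
\langle\bu^{\otimes p},H_p(\z)\rangle=\He_p(\bu\cdot\z)\qquad\text{for every unit }\bu\in W.
\]
The vector $H(\z)=(H_2(\z),\dots,H_\ell(\z))$ has mean zero and identity covariance on $\bigoplus_{p=2}^\ell\Sym^p(W)$.

A \emph{flattening} of $T\in W^{\otimes p}$ is the matrix whose rows are indexed by $s$ of the factors and whose columns are indexed by the others, where $1\le s\le p-1$. We use the following known central limit theorem, and recall its derivation.

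\begin{lemma}[cf.\ \cite{NoP09,DS14}]\label{lem:clt}
Let $X=bg+\sum_{p=2}^\ell\langle T_p,H_p(\z)\rangle$, where $g\sim\Gauss_1$ is independent of $\z$, $T_p\in\Sym^p(W)$, and $b^2+\sum_p\|T_p\|^2=1$. If all flattenings of all $T_p$ have operator norm at most $\delta$, then $\sup_\tau|\Pr[X\le\tau]-\Phi(\tau)|\le C_\ell\,\delta$, where $C_\ell$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Put $X_p=\langle T_p,H_p(\z)\rangle$ and $\Gamma=b^2+\sum_{p,p'}\frac1{p'}\nabla X_p\cdot\nabla X_{p'}$. Gaussian integration by parts gives $\E[X\phi(X)]=\E[\Gamma\phi'(X)]$ for Lipschitz $\phi$. In particular, $\E[\Gamma]=1$. By Stein's method, the Kolmogorov distance in the statement is at most $\E|1-\Gamma|\le\sqrt{\mathrm{Var}(\Gamma)}$ \cite[Theorem 3.1]{NoP09}.

The product formula for Hermite tensors gives
\[
\nabla X_p\cdot\nabla X_{p'}=\sum_{s=1}^{\min\{p,p'\}}c_{p,p',s}\,\langle T_p\otimes_sT_{p'},H_{p+p'-2s}(\z)\rangle,
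\]
where $\otimes_s$ contracts $s$ indices and $c_{p,p',s}$ depends only on its subscripts. The terms with $s=p=p'$ are constant. In every other term, $s<p$ or $s<p'$. The contraction is then the product of a flattening and a matrix of Frobenius norm at most one, so its Frobenius norm is at most $\delta$. Symmetrization does not increase this norm. Each nonconstant term thus has $L^2$ norm at most $|c_{p,p',s}|\delta$, and we sum these bounds.
\end{proof}

\paragraph{Representing the law $\mu$}
Mix $\mu$, with weight $1-\eta/2$, with a symmetric two-point law chosen so that the mixture $\mu'$ has variance one. Let $\psi(g)$ be the quantile function of $\mu'$ evaluated at $2\Phi(|g|)-1$. For $g\sim\Gauss_1$, the variable $\psi(g)$ has law $\mu'$. Since $\psi$ is even and has mean zero, its Hermite coefficients of degrees zero and one vanish. By truncating and renormalizing, we obtain a constant $\ell$ and coefficients $c_p$ with
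\begin{equation}\label{eq:psi}
\sum_{p=2}^\ell c_p^2=1,\qquad\Bigl\|\psi-\sum_{p=2}^\ell c_p\He_p\Bigr\|_{L^2(\Gauss_1)}\le\eta^2/4.
\end{equation}
The construction uses only $\ell$, and not the coefficients.

\paragraph{The distributions}
Let $t$ be a sufficiently large constant power of two, and let $\xi=1/t^2$. Let $M_j$ be the matrix that Theorem~\ref{thm:bss} assigns to $\varphi_j$. Set
\[
W=\bigotimes_{j=0}^{N-1}(A_j\otimes B_j),\qquad A_j=B_j=\R^m.
\]
Fix $j$, which we omit from the following notation. For $2\le p\le\ell$, let $L_p$ be the operator on $W^{\otimes p}$ that applies $M_j$ to the register $A_j$ of the first copy of $W$ and the register $B_j$ of the second copy. It acts as the identity on all other registers. Let $\Pi_p$ be the orthogonal projection onto $\Sym^p(W)$, and define
\[
K_p=\Pi_pL_p\Pi_p\ \text{ on }\Sym^p(W),\qquad R=(1-\xi)\bigoplus_{p=2}^\ell K_p^{\,t}\ \text{ on }\ U:=\bigoplus_{p=2}^\ell\Sym^p(W).
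\]
All of these operators are symmetric, with spectrum in $[0,1]$. For independent standard Gaussians $\z\in W$ and $\g\in U$, let
\begin{equation}\label{eq:x}
\x'=R\,H(\z)+(I-R^2)^{1/2}\g.
\end{equation}
Finally, draw an independent $g_0\sim\Gauss_1$ and set $x_0=(\lfloor tg_0\rfloor+j/N)/t$. We let $Q_j$ be the law of $(x_0,\x')$, in a fixed orthonormal basis of $U$.

The fractional part of $tx_0$ is $j/N$, which proves (a). The dimension is $d=1+\dim U=m^{O(N\ell)}=2^{\tilde O(\sqrt n)}$. The coordinate $x_0$ is dyadic. Every other coordinate has bounded density, because $I-R^2\succeq\xi I$. Evaluating \eqref{eq:x} with $\poly(d,T)$ bits of precision therefore gives an efficient sampler.

\paragraph{Satisfiable formulas}
For each $i$, let the unit vectors $\ba_i,\bb_i$ attain $\sep(M_i)$. Define the unit vectors
\[
\bu=\bigotimes_i(\ba_i\otimes\bb_i)\in W,\qquad\bv'=\bigoplus_{p=2}^\ell c_p\bu^{\otimes p}\in U,\qquad\bv=(0,\bv').
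\]
They do not depend on $j$. If $\varphi_j$ is satisfiable, then $\langle\bu^{\otimes p},K_p\bu^{\otimes p}\rangle=\sep(M_j)\ge1-\xi$. Jensen's inequality in an eigenbasis of $K_p$ gives $\langle\bu^{\otimes p},K_p^{\,t}\bu^{\otimes p}\rangle\ge(1-\xi)^t$. Since $H(\z)$ has identity covariance,
\begin{align*}
\E\bigl[(\bv'\cdot\x'-\bv'\cdot H(\z))^2\bigr]&=\|(I-R)\bv'\|^2+\langle\bv',(I-R^2)\bv'\rangle\\
&=2\langle\bv',(I-R)\bv'\rangle\le2(t+1)\xi\le4/t.
\end{align*}
Also, $\bv'\cdot H(\z)=\sum_pc_p\He_p(\bu\cdot\z)$. For large $t$, \eqref{eq:psi} now shows that $\bv\cdot\x$ is within $\eta^2/2$ of $\psi(\bu\cdot\z)$ in $L^2$. By Markov's inequality, they differ by more than $\eta$ with probability at most $\eta/2$. The variable $\psi(\bu\cdot\z)$ has law $\mu'$, so it can be coupled to equal $Z\sim\mu$ except with probability $\eta/2$. This proves (c).

\paragraph{Unsatisfiable formulas}
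Suppose that $\sep(M_j)\le\xi$. Let $T=K_p^{\,t}T_0$, where $T_0\in\Sym^p(W)$ and $\|T_0\|\le1$. We claim that every flattening of $T$ has operator norm at most $2/\sqrt t$.

First, $L_p$ nearly fixes $T$. Since $T$ is symmetric and $0\preceq L_p\preceq I$,
\[
\|(I-L_p)T\|^2\le\langle T,(I-L_p)T\rangle=\langle T,(I-K_p)T\rangle\le\max_{0\le s\le1}s^{2t}(1-s)\le1/t.
\]
Second, $L_p$ nearly annihilates product tensors. By the symmetry of $T$, we may assume that the flattening puts the first copy of $W$ among the rows and the second among the columns. Let $Y$ and $Y'$ be unit tensors on the row and column factors. Let $P$ be the partial trace of $YY^\top$ onto the register $A_j$ of the first copy, and $P'$ that of $Y'Y'^\top$ onto the register $B_j$ of the second. Both are positive semidefinite with trace one. Expanding them in eigenvectors gives
\[
\|L_p(Y\otimes Y')\|^2\le\langle Y\otimes Y',L_p(Y\otimes Y')\rangle=\tr\bigl(M_j(P\otimes P')\bigr)\le\sep(M_j)\le1/t^2.
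\]
The claim follows, because $\|T\|\le1$ and so
\[
\langle T,Y\otimes Y'\rangle=\langle(I-L_p)T,Y\otimes Y'\rangle+\langle T,L_p(Y\otimes Y')\rangle\le1/\sqrt t+1/t.
\]

Now let $\mathbf w\in U$ be any unit vector. By \eqref{eq:x}, $\mathbf w\cdot\x'$ is the sum of $\langle R\mathbf w,H(\z)\rangle$ and an independent Gaussian of variance $1-\|R\mathbf w\|^2$. The claim applies to each component of $R\mathbf w$. By Lemma~\ref{lem:clt}, $\mathbf w\cdot\x'$ is within Kolmogorov distance $2C_\ell/\sqrt t$ of $\Gauss_1$.

Scaling and adding an independent variable do not increase Kolmogorov distance, so the same bound holds for every unit projection of $(g_0,\x')$. Since $|x_0-g_0|\le1/t$, we obtain
\[
\dist_\HS(Q_j,\Gauss_d)\le2C_\ell/\sqrt t+1/t.
\]
The degree $\ell$ was fixed before $t$. For large $t$, Lemma~\ref{lem:cw} therefore gives (b). \qed

\section{Proofs of Lemma~\ref{lem:cw} and Proposition~\ref{prop:proper}}\label{app:classes}

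\paragraph{Compactness}
For a fixed dimension $r$, let $\mathcal G_r$ consist of the functions $G(\sign p_1,\dots,\sign p_k)$ on $\R^r$, where $G$ is Boolean and the $p_i$ are polynomials of degree at most $q$. (Take $k=1$ or $q=1$ when the class has no such parameter.) Every $f\in\F$ is a member of $\mathcal G_k$ composed with an orthogonal projection onto $k$ dimensions.

Every sequence $F_n\in\mathcal G_r$ has a subsequence and a limit $F\in\mathcal G_r$ such that, for almost every $\z$,
\begin{equation}\label{eq:compact}
F_n(\z_n)\to F(\z)\qquad\text{whenever }\z_n\to\z.
\end{equation}
To see this, replace zero polynomials by nonzero constants of the same sign value, and normalize the coefficient vectors. Pass to a subsequence on which $G$ is fixed and the coefficients converge. Then \eqref{eq:compact} holds outside the zero sets of the limiting polynomials, which are null. In particular, $\mathcal G_r$ is compact in $L^2(\Gauss_r)$.

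\begin{proof}[Proof of Lemma~\ref{lem:cw}]
Suppose that the lemma fails. Then there are $F_n\in\mathcal G_k$ and random vectors $\z_n\in\R^k$ whose unit projections all converge in law to $\Gauss_1$, with $|\E[F_n(\z_n)]-\E_{\Gauss_k}[F_n]|>2\eta$. By the Cram\'er--Wold and Skorokhod theorems, we may assume that $\z_n\to\z\sim\Gauss_k$ almost surely. By \eqref{eq:compact} and bounded convergence, both expectations tend to $\E[F(\z)]$ along a subsequence. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
We follow the dimension reduction of \cite{DKK21}, and obtain excess error $O(\gamma)$ for $\gamma<1$, which suffices. Norms and inner products are in $L^2(\Gauss_d)$. By compactness, there is a constant $\ell$ such that the part of every $f\in\F$ above Hermite degree $\ell$ has norm at most $\gamma$.

Let $\bar y(\x)=\E[y\mid\x]$. By estimating $d^{O(\ell)}$ Hermite coefficients, find a polynomial $p$ of degree at most $\ell$ within distance $\gamma$ of the degree-$\ell$ truncation of $\bar y$. The matrix $J=\E[\nabla p\,\nabla p^\top]$ has trace at most $\ell\|p\|^2\le4\ell$. The span $\Lambda$ of its eigenvectors with eigenvalue above $\gamma^2/k$ therefore has constant dimension.

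Fix $f\in\F$, and let $\Lambda'$ be the projection of its relevant subspace onto $\Lambda^\perp$. Then $\dim\Lambda'\le k$, and $f$ depends only on the projection of $\x$ onto $\Lambda\oplus\Lambda'$. Let $A$ be the operator that integrates out the directions in $\Lambda'$. It is an orthogonal projection that preserves Hermite degrees. The Gaussian Poincar\'e inequality gives $\|p-Ap\|^2\le\tr(J|_{\Lambda'})\le\gamma^2$. Hence
\[
\langle\bar y,f-Af\rangle\le\langle p,f-Af\rangle+2\gamma=\langle p-Ap,f\rangle+2\gamma\le3\gamma.
\]
Moreover, $Af(\x)=\E_{\g\sim\Gauss_d}[f(\x_\Lambda+\g_{\Lambda^\perp})]$, where subscripts denote projections. Each of our classes is closed under affine substitutions, so $Af$ is an average of concepts that depend only on $\x_\Lambda$. One of them has training error at most $\err(f)+3\gamma/2$.

By compactness and rotation invariance, these concepts have a $\gamma$-net of constant size, which can be fixed in advance for each value of $\dim\Lambda$. We output the member of the net with the least empirical error on fresh samples.
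\end{proof}

\end{document}
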